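# THE TRADE-OFF BETWEEN STEERING AND DETECTION OF INSIDER ATTACKS ON DECENTRALIZED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how far insiders can move the output of a decentralized optimization algorithm without being detected. The detector is an audit made of $K$ randomized instances, each sending at most $B$ bits over every link. We assume a known, fixed graph on $n$ agents whose trustworthy part is connected, a compact constraint set and a known gradient bound. The attackers may be arbitrary in number and computing power, and they see everything except future coin tosses. First, we construct an audit with $O(\log n)$ instances, each carrying a constant number of vectors and polylogarithmically many further bits per link. With high probability, either it raises an alarm, or the output is nearly stationary for the original problem with only the attackers' own functions changed. No detector can exclude such a change. The audit uses neither cryptographic assumptions nor a statistical model. Second, we show that on a ring one attacker can act with the weight of order $n/(100K^2B)^K$ agents against any audit. For scalar problems on a ring with $\log^3 n\le B\le n$, it follows that $\Theta(\log n/\log B)$ instances are necessary and sufficient to hold one attacker to constant weight. Localizing the attacker is impossible in this generality.

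***Index Terms*—** Decentralized optimization, data injection attack, Byzantine agents, attack detection, communication complexity.

## 1. INTRODUCTION

Gossip-based algorithms such as the distributed projected gradient (DPG) method [2] let a network minimize a sum of private functions through local exchanges. They also let one compromised agent choose the result. *Wu* et al. [1] proved this for DPG and, following [3], proposed to detect the attack by accumulating evidence over $K$ randomly initialized instances. Their guarantee needs a particular attack whose target differs in mean from the trustworthy initial values. They left open the resilience of detection to arbitrary (Byzantine) behavior.

Later detectors use prior information about the attackers' states [4] or identically distributed data [5]. The methods of [6, 7, 8] concern linear iterations and linear estimation. Robust gossip [9, 10] needs no alarm, but it restricts the attackers in terms of the spectrum of the graph. Two works are closer to ours. VALID [11] introduced the requirement that the agents either detect an attack or reach an admissible point. It uses a network-wide broadcast by every agent, so its load per link grows at least linearly in $n$. *Chan* et al. [12] verify a sum with polylogarithmic load on bounded-degree trees, but they need collision-resistant hashing and keys shared with a trusted base station.

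We show that neither the linear load nor the cryptographic setup is needed. We also determine the value of repetition: the undetectable weight of an insider on a ring decays exponentially in $K$, and no faster. To our knowledge, both results are new. Unlike the metric in [1], our audit exchanges messages of its own after DPG has finished.

The audit builds on hash trees [13] and on the trees of sums in [12]. Using a new hash function at each level is an idea from [14, 15]. The lower bound combines cut-and-paste arguments [16] with round elimination [17].

## 2. DISTRIBUTED PROJECTED GRADIENT AND AUDITS

The agents $V=[n]$, $n\ge2$, wish to solve

$$\min_{\theta\in\mathcal C}\ f(\theta):=\frac1n\sum_{i=1}^n f_i(\theta),\tag{1}$$

where $\mathcal C\subset\mathbb R^d$ and only agent $i$ holds $f_i$. The DPG method iterates

$$\theta_i(t+1)=\mathcal P_{\mathcal C}\big(\bar\theta_i(t)-\gamma(t)\nabla f_i(\bar\theta_i(t))\big),\qquad \bar\theta_i(t)=\sum_jW_{ij}\theta_j(t).\tag{2}$$

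Let $A$ be the set of attackers and $N=V\setminus A$ the set of trustworthy agents. We assume the following.

**H1.** *The agents communicate synchronously on a known connected graph $G$ of maximum degree $\Delta$. The set $A$ is fixed but unknown, and $N$ induces a connected subgraph.*

**H2.** *The set $\mathcal C$ is compact and convex with diameter $R$. Each $f_i$ is continuously differentiable, and $\|\nabla f_i\|\le C$ on $\mathcal C$ for a known $C$.*

**H3.** *The attackers collude and may send any messages, including different ones to different neighbors. They know all functions, all messages and all coins tossed so far.*

The following results provide the context.

**Fact 1.** *Assume H1 and H2. Let the $f_i$ be convex, let $W$ be doubly stochastic and positive exactly on the links and the diagonal, and let $\sum_t\gamma(t)=\infty$ and $\sum_t\gamma(t)^2<\infty$. Without attackers, $f(\theta_i(t))\to\min_{\mathcal C} f$ for all $i$ [2]. Attackers who keep sending a point $x\in\mathcal C$ make every trustworthy iterate converge to $x$ [1].*

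Call $x\in\mathcal C$ *$\varepsilon$-stationary* for $f$ if

$$\max_{y\in\mathcal C}\langle\nabla f(x),x-y\rangle\le\varepsilon R .\tag{3}$$

For convex $f$, this implies $f(x)-\min_{\mathcal C} f\le\varepsilon R$. In the setting of Fact 1, the attack-free iterates eventually satisfy (3).

Fix $\varepsilon\in(0,C]$ and $\delta\in(0,1/2]$, and put $L=\log(ndC/(\varepsilon\delta))$. When DPG stops, one agent sends its iterate to the others. Agent $i$ then holds a *candidate* $x_i\in\mathcal C$, stored with $O(L)$ bits per coordinate. Under attack the candidates are arbitrary.

A **$(K,B)$-audit** is a protocol in which agent $i$ starts from $(x_i,f_i)$ and may raise an alarm. It consists of $K$ instances. At the start of each instance the agents toss fresh coins, as they do when drawing initial values in [1]. They then exchange messages deterministically, on a fixed schedule of any length, with at most $B$ bits per link. An alarm can afterwards be relayed to all of $N$, by H1.

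Some attacks escape every audit. An attacker may replace its own function by another one satisfying H2 and then follow the rules. This is an attack-free execution for a different input. We call it *substitution*, and our aim is to detect everything else.

## 3. DETECTING ARBITRARY ATTACKS

### 3.1. The Audit

**Cells.** Fix a rooted spanning tree of $G$ and list the first $2n-2$ positions of a depth-first tour. Each agent occupies at most $\Delta$ positions and is *registered* at the first of them. Choose integers $1\le\ell\le n$ and $1\le K\le\lceil\log_2 2n\rceil$, and put

$$r=\big\lceil(2n/\ell)^{1/K}\big\rceil .$$

Cut the tour into consecutive *cells of level 0*, each with $\ell$ positions. Form the cells of level $k$ by joining $r$ consecutive cells of level $k-1$, called their children. The last cell of a level may be smaller. There is one cell of level $K$.

An agent *serves* a cell if it occupies a position in it. The links that the tour crosses inside a cell form a subtree on the agents serving that cell. Each link belongs to at most two such subtrees per level. Let $n_v$ be the number of agents registered in cell $v$.

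Let $A_\ell$ be the set of agents registered in level-0 cells that are served by an attacker. Then

$$A\subseteq A_\ell,\qquad A_1=A,\qquad |A_\ell|\le\ell\Delta|A| .$$

**Labels.** Put $\eta=\varepsilon/\sqrt d$. Agent $i$ rounds each coordinate of $\nabla f_i(x_i)/\eta$ toward zero and obtains $z_i\in\mathbb Z^d$, so that

$$\|z_i\|\le C/\eta,\qquad\|\eta z_i-\nabla f_i(x_i)\|\le\varepsilon .\tag{4}$$

Let $q=\lceil2\ln(2K/\delta)\rceil$ and $Q=3q$. Let $p$ be the least prime larger than both $2nC/\eta$ and $2Kn^3r(d+Q)/\delta$. We identify $\mathbb F_p$ with the integers in $(-p/2,p/2)$.

A *label* consists of a *sum* in $\mathbb F_p^d$ and $Q$ further field elements. A *table* for a cell lists one label for each child. For a table $a$, read as a sequence over $\mathbb F_p$, and a *key* $\rho\in\mathbb F_p$, define the hash $h_\rho(a)=\sum_s a_s\rho^{s-1}$.

**Instance $k$.** Each instance has two steps.

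*Step 1: compute the labels of level $k-1$.* If $k=1$, the agents serving each level-0 cell add up the registered $z_i$ along its subtree and send the result back down. This result, padded with zeros, is their label for the cell.

If $k\ge2$, each agent volunteers with probability $\min\{1,q/n\}$, and each volunteer draws a uniform key. At most $Q$ keys are collected at the root of the spanning tree. The root sends the list, padded to length $Q$, back to all agents. A volunteer raises an alarm if its key is missing. Neighbors in $G$ exchange their lists and raise an alarm if these differ.

Each agent then labels every cell of level $k-1$ that it serves, using its own table for that cell. The label is the total of the sums in the table, followed by the hashes of the table under the $Q$ keys.

*Step 2: fill the tables of level $k$.* For each cell $u$ of level $k$ and each child $v$, the first agent of $v$ sends its label for $v$ through the subtree of $u$. Every agent serving $u$ stores the labels as its table for $u$. It raises an alarm in either of two cases:

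- the entry for a child that it serves differs from its own label for that child;
- the sum in the entry for some child $v$ has norm greater than $n_vC/\eta$.

**Final test.** At the end of instance $K$, neighbors in $G$ exchange their candidates and their tables of level $K$. They raise an alarm if these differ. Let $S$ be the total of the sums in the table of agent $i$. This agent also raises an alarm unless

$$\max_{y\in\mathcal C}\langle\eta S/n,\ x_i-y\rangle\le2\varepsilon R .\tag{5}$$

We show that:

**Theorem 1.** *Under H1–H3, the above is a $(K,B)$-audit with*

$$B=O\big(r\,(d+\log(2K/\delta))\,L\big).$$

*(a) If there are no attackers and all candidates equal one $\varepsilon$-stationary point of $f$, an alarm has probability at most $\delta$.*

*(b) Under any attack, with probability at least $1-\delta$, one of the following holds. Either a trustworthy agent raises an alarm, or all trustworthy agents hold the same candidate $x$ and there are vectors $g_j$ with $\|g_j\|\le C$ such that $x$ is $3\varepsilon$-stationary for*

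$$\tilde f(\theta)=\frac1n\Big(\sum_{i\notin A_\ell}f_i(\theta)+\sum_{j\in A_\ell}\langle g_j,\theta\rangle\Big).\tag{6}$$

The proof is in Appendix 5.1. It relies on the order of events. An attacker who knows a key can easily construct two tables with equal hashes. However, it must hand the tables to trustworthy agents one instance before the key is drawn. We make three observations.

1) With $\ell=1$ and $K=\lceil\log_22n\rceil$, we have $r=2$ and $A_\ell=A$. Up to the tolerance $\varepsilon$, an undetected attack is then exactly a substitution. For $d\ge\log(2K/\delta)$, the whole audit sends as many numbers per link as $O(\log n)$ iterations of (2).

2) If $\ell=1$ and the $f_i$ are convex, then $f_N=|N|^{-1}\sum_{i\in N}f_i$ satisfies

$$f_N(x)-\min_{\mathcal C}f_N\le\frac{R\,(|A|C+3n\varepsilon)}{|N|}\tag{7}$$

in the second alternative of (b). This follows by bounding $f_i(x)-f_i(y)$ by $\langle\nabla f_i(x),x-y\rangle$. The bound does not depend on the topology. It is informative when $|A|<n/2$, since a majority can make any point stationary by substitution alone.

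3) The audit reads only the candidate and one gradient per agent. It therefore applies to any algorithm for (1), convex or not.

### 3.2. An Attack on Every Audit

We next show that the dependence on $K$ is inherent. Let $G$ be a ring, let $\mathcal C=[-1,1]$, and consider

$$f_i(\theta)=\frac C4(\theta-c_i)^2,\qquad c_i\in\{-1,0,1\}.\tag{8}$$

All candidates are $0$, which an attacker can arrange.

**Theorem 2.** *Let $K,B,w$ be positive integers with $n>(2w+1)(100K^2B)^K$. Consider a $(K,B)$-audit on the ring whose false alarm probability is at most $\delta$ whenever there is no attacker and $0$ minimizes $f$. There are functions (8) and an attack by a single attacker obeying H3 such that*

$$\Big|\sum_{i\in N}\nabla f_i(0)\Big|=wC,$$

*and yet no trustworthy agent raises an alarm with probability at least $4/5-2\delta$.*

The proof is in Appendix 5.2. The attacker shows its two neighbors different legitimate problems. After each draw of coins it revises one of them, without contradicting its earlier messages.

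To compare the two theorems, let $w^\star(K,B)$ be the infimum of the $w$ with the following property. Some $(K,B)$-audit on the ring, with false alarm probability at most $0.1$, detects with probability at least $0.9$ every single attacker for which $|\sum_{i\in N}\nabla f_i(0)|>wC$. Thus $w^\star$ is the number of agents' worth of gradient that one insider can hide.

**Corollary 1.** *There is a constant $c$ such that, for $K\le\lceil\log_22n\rceil$ and $B\ge2c\log^2n$,*

$$\frac{n}{2(100K^2B)^K}-2\ \le\ w^\star(K,B)\ \le\ 10+8n\Big(\frac{c\log^2n}{B}\Big)^K.\tag{9}$$

*For large $n$ and $\log^3n\le B\le n$, the least $K$ with $w^\star(K,B)\le11$ is $\Theta(\log n/\log B)$.*

The left inequality is Theorem 2 with the largest admissible $w$. For the right one, apply Theorem 1 with $\varepsilon=C/n$ and $\delta=0.1$. We can afford any $r\le r_0$, where $r_0=\lceil B/(c\log^2n)\rceil$, so we take $\ell=\lceil2n/r_0^K\rceil$. Then (6) gives $|\sum_{i\in N}\nabla f_i(0)|\le(2|A_\ell|+6)C\le(4\ell+6)C$. The last claim follows by taking logarithms in (9).

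In particular, tossing all coins at the outset corresponds to $K=1$, and then $\Omega(n)$ bits per link are needed for constant weight. Spreading the coins over $O(\log n)$ instances reduces the total to a polylogarithmic number.

### 3.3. Locating the Attackers

An alarm does not say who the attacker is. The covering argument of [18] shows that this cannot be repaired under H1–H3, whatever the communication budget.

**Proposition 1.** *Consider any protocol on a ring with $n\ge6$ and functions (8), in which each agent outputs a point and may accuse its neighbors. Suppose that, under every attack by one attacker, a trustworthy agent accuses another trustworthy agent with probability at most $\delta$. Then there are functions (8) and a single attacker with two properties. The attacker is accused with probability at most $3\delta$. Some trustworthy output has expected distance at least $(n-2)/(n-1)$ from the minimizer of $f_N$.*

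The proof is in Appendix 5.3.

## 4. CONCLUSIONS

On a known graph whose trustworthy part is connected, a logarithmic number of light instances forces insiders either to be detected or to do no more than misreport their own functions. On a ring, the number of instances is optimal up to a constant factor for the budgets in Corollary 1. The guarantee concerns detection only, and attackers can always cause an alarm. Two questions remain open: whether the same load suffices on arbitrarily time-varying graphs, and whether it suffices for localization on highly connected graphs.

## 5. APPENDIX

### 5.1. Proof of Theorem 1

**Cost.** In one instance a link belongs to at most two subtrees per level. In Step 2 it carries at most $r$ labels for each of them. Step 1 uses $O(d+Q)$ field elements per link, and the final test uses two tables and two candidates. Since $\log p=O(L)$, the bound on $B$ follows.

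**Part (a).** Without attackers, all labels are correct and the norm tests hold by (4). The left side of (3) is $R$-Lipschitz in the gradient, so (4) also gives (5). An alarm therefore requires more than $3q$ volunteers in some instance. Their number $X$ satisfies $\mathrm E\,3^X\le e^{2q}$, so $\mathrm P(X>3q)\le(e^2/27)^q\le e^{-q}$. Finally, $Ke^{-q}\le\delta$.

**Part (b).** If no trustworthy agent raises an alarm, the comparisons between neighbors and H1 show that all of $N$ holds the same candidate $x$, the same key lists and the same top table.

If $|N|<n/2$, take $g_j=-|A|^{-1}\sum_{i\in N}\nabla f_i(x)$ for $j\in A$ and $g_j=\nabla f_j(x)$ for $j\in A_\ell\setminus A$. These have norm at most $C$ and give $\nabla\tilde f(x)=0$. From now on let $|N|\ge n/2$.

*Good keys.* In instance $k\ge2$, the probability that no trustworthy agent volunteers is at most $e^{-q/2}\le\delta/(2K)$. Otherwise let $\rho_k$ be the key of the trustworthy volunteer with the least index.

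The tables of level $k-1$ were stored during instance $k-1$, so $\rho_k$ is uniform and independent of them. The hashes of two distinct tables for one cell differ by a nonzero polynomial of degree less than $r(d+Q)$. They therefore agree at $\rho_k$ with probability at most $r(d+Q)/p$. There are at most $2n$ cells per level and $n^2/2$ pairs of agents per cell. Hence, with probability at least $1-\delta$, the following holds for every $k\ge2$:

> The key $\rho_k$ exists, and it separates any two distinct tables that trustworthy agents hold for the same cell of level $k-1$.

Assume this event, and assume that no trustworthy agent raises an alarm. Then $\rho_k$ is in the common list of instance $k$, because its owner checked it.

*Consistency.* We claim that all trustworthy agents serving a cell of positive level hold the same table for it. This is true at level $K$. Suppose it is true for a cell $u$ of level $k$, and let $v$ be a child of $u$. Every trustworthy agent serving $v$ also serves $u$, and it has checked its label for $v$ against the common table. These labels are therefore equal. If $k\ge2$, they contain the hashes under $\rho_k$ of the agents' tables for $v$, so those tables are equal too. The claim follows by downward induction.

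*Extracting the substitution.* Start at the top cell, and repeatedly replace a cell by its children if it has positive level and is served by a trustworthy agent. We obtain a partition $\mathcal F$ of the tour. For $v\in\mathcal F$, let $S_v$ be the sum recorded for $v$ in the common table of its parent.

The norm tests give $\|S_v\|\le n_vC/\eta$. They also prevent wrap-around modulo $p$ in every total formed by a trustworthy agent. By consistency, $S=\sum_{v\in\mathcal F}S_v$. There are two cases.

- Only trustworthy agents serve $v$. Then $v$ has level 0, and its sum was computed on a subtree free of attackers. So $S_v$ is the sum of the $z_i$ registered in $v$, and none of these agents is in $A_\ell$.
- An attacker serves $v$. Then either $v$ has level 0, or only attackers serve it. In both situations every agent $j$ registered in $v$ lies in $A_\ell$. Set $g_j=\eta S_v/n_v$, which has norm at most $C$. If $n_v=0$, then $S_v=0$ and nothing is assigned.

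It follows that

$$\eta S=\sum_{i\notin A_\ell}\eta z_i+\sum_{j\in A_\ell}g_j .$$

By (4), $\|\eta S/n-\nabla\tilde f(x)\|\le\varepsilon$. Together with (5), this shows that $x$ is $3\varepsilon$-stationary for $\tilde f$. ∎

### 5.2. Proof of Theorem 2

**The problems.** Put $r=100K^2B$. Choose an arc of $r^K$ consecutive *blocks* of $2w+1$ agents each, and set $c_i=0$ outside this arc. A block of type $b\in\{\pm1\}$ has, from left to right, $w$ values $b$, one value $0$ and $w$ values $-b$. For every vector of types, $\sum_ic_i=0$, so $0$ minimizes $f$.

Divide the arc into disjoint *$k$-windows* of $r^k$ consecutive blocks, for $k=0,\dots,K$. Let $Z$ be a uniform vector of types. Let $U_0$ be an independent uniform block, and let $U_k$ be the $k$-window containing it. The attacker $a$ is the middle agent of $U_0$. Write $Y^0$ for $Z$ with the type of $U_0$ reversed.

The true functions are those of $Z$, except that the left half of $U_0$ uses $Y^0$. The $2w$ trustworthy agents of $U_0$ then have the same value $c_i=\pm1$, and all other blocks cancel. Hence $|\sum_{i\in N}\nabla f_i(0)|=wC$.

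**Cutting the ring.** Fix the coins of all agents. A vector of types then determines an attack-free execution. The *$k$-transcript* of a link is everything that crosses it in the first $k$ instances.

The functions on an arc *fit* given $k$-transcripts on its two boundary links if its agents, on receiving the recorded incoming messages, send the recorded outgoing ones. Induction on time gives:

> **(P)** An execution has prescribed $k$-transcripts on a set of links if and only if every arc between these links fits them.

For a pair $\tau$ of $k$-transcripts, let $\Omega_k(\tau)$ be the set of type vectors of $U_k$ that fit $\tau$. In particular, $\Omega_0=\{\pm1\}$. Let $\tau_k$ be the pair on the boundary of $U_k$ in the execution of $Z$.

**Revising the fake problem.** We construct random vectors $y_k\in\Omega_k(\tau_k)$ for $k=0,\dots,K$, with some probability of failure. Given $Z$, the law of $y_k$ will be the row indexed by $Z|_{U_k}$ of a nonnegative matrix $P_k^{\tau_k}$. The missing mass of that row is the probability of failure by step $k$. We maintain the following property:

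> **(M)** The matrix $P_k^\tau$ is indexed by $\Omega_k(\tau)$, has all row and column sums at most 1, and depends on the coins only through the first $k$ instances.

Start with $y_0=-Z|_{U_0}$, for which (M) is clear.

At step $k\ge1$, write $Z|_{U_k}=(z,u,v)$. Here $u$ is the part on $U_{k-1}$, and $z$ and $v$ are the parts to its left and right. The vector $(z,u,v)$ and $\tau=\tau_k$ determine all messages inside $U_k$ during the first $k$ instances. In particular, they determine the collection $\sigma$ of $(k-1)$-transcripts on the boundaries of all $r$ subwindows of $U_k$. This collection includes $\tau_{k-1}$.

For $u'\in\Omega_{k-1}(\tau_{k-1})$, let $V_\tau(u')$ be the set of $v'$ such that $(z,u',v')$ fits $\tau$ and gives the same $\sigma$. Note that $v\in V_\tau(u)$.

Put $u'=y_{k-1}$. With probability $\min\{1,|V_\tau(u')|/|V_\tau(u)|\}$, draw $v'$ uniformly from $V_\tau(u')$ and set $y_k=(z,u',v')$. Otherwise declare failure. The nonzero entries of the new matrix are thus

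$$P_k^\tau\big((z,u,v),(z,u',v')\big)=\frac{P_{k-1}^{\tau_{k-1}}(u,u')}{\max\{|V_\tau(u)|,|V_\tau(u')|\}} .\tag{10}$$

They connect only vectors with the same $z$ and $\sigma$. Summing (10) over $v'$ and then $u'$ bounds a row sum by 1. Summing over $v$ and then $u$ bounds a column sum by 1. So (M) holds at step $k$.

**The probability of failure.** Keep the coins and $U_0$ fixed. Condition on $\sigma$, on $z$, and on $Z$ outside $U_k$, and call this information $\mathcal G$. By (P), $u$ is then uniform on $\Omega_{k-1}(\tau_{k-1})$, and $v$ is independent of $u$ and uniform on some set $V$.

Let $\pi_u$ be the conditional law of $\tau_k$ given $\mathcal G$ and $u$. Again by (P), $\pi_u(\tau)=|V_\tau(u)|/|V|$ if $\tau$ agrees with $\sigma$ and the outside arc fits $\tau$. Otherwise $\pi_u(\tau)=0$.

Given $\mathcal G$ and $u$, the vector $u'=y_{k-1}$ is independent of $v$. So the conditional probability of failing at step $k$ is

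$$\sum_\tau\big(\pi_u(\tau)-\pi_{u'}(\tau)\big)_+=\mathrm{TV}(\pi_u,\pi_{u'}).$$

Let $\bar\pi$ be the average of $\pi_u$ over $u$. The triangle inequality and (M) bound the average of this failure probability by $2\,\mathrm E_u\mathrm{TV}(\pi_u,\bar\pi)$. By Pinsker's and Jensen's inequalities, the probability that the first failure occurs at step $k$ is therefore at most

$$2\sqrt{I(\tau_k;u\mid\mathcal G)/2},$$

where $I$ denotes mutual information in nats.

Now fix $U_k$ and let $U_{k-1}$ range over its $r$ subwindows. The variables $\tau_k$ and $\sigma$ do not depend on this choice. By the chain rule, the $r$ mutual informations add up to at most $H(\tau_k\mid\sigma)$. This entropy is at most $2B\ln2$, because only the messages of instance $k$ on two links are not already in $\sigma$.

Since $U_{k-1}$ is uniform among the subwindows, step $k$ fails with probability at most $2\sqrt{B/r}=1/(5K)$. The total probability of failure is at most $1/5$.

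**The attack.** Let $Y^k$ be $Z$ with its part on $U_k$ replaced by $y_k$. The attacker computes $Y^k$ at the start of instance $k$, which is possible by (M) and H3. During that instance it sends to its left neighbor what agent $a$ sends in the execution of $Y^k$. To its right neighbor it sends what agent $a$ sends in the execution of $Z$.

Suppose that no step fails. By (P), the executions of $Y^k$ and $Y^{k-1}$ both produce $\sigma$, and both have types $y_{k-1}$ on $U_{k-1}$. They therefore have the same $(k-1)$-transcript on the link to the left of $a$. It follows that all of the attacker's messages on this link are those of the execution of $Y^K$.

Let $e$ be the left boundary link of $U_K$. The executions of $Y^K$ and $Z$ have the same transcript on $e$, since $y_K\in\Omega_K(\tau_K)$. The revisions changed only blocks to the right of $a$. Thus the agents between $e$ and $a$ in $U_K$ have the functions of $Y^K$, and all other trustworthy agents have the functions of $Z$. By induction on time, the first group sees exactly the execution of $Y^K$ and the second sees exactly the execution of $Z$.

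The execution of $Z$ contains an alarm with probability at most $\delta$. For any fixed coins and $U_0$, the column bound in (M) gives

$$\mathrm P(\text{no failure and }Y^K=y)\le\mathrm P(Z=y)\qquad\text{for all }y .$$

So the probability that no step fails and the execution of $Y^K$ contains an alarm is also at most $\delta$. Altogether, no trustworthy agent raises an alarm with probability at least $4/5-2\delta$. By averaging, some fixed $Z$ and $U_0$ achieve this bound. ∎

### 5.3. Proof of Proposition 1

Run the protocol on a ring of $2n$ nodes, where node $v$ follows the program of agent $v$ modulo $n$. Set $c_v=1$ for $v\le n$ and $c_v=-1$ for $v>n$.

Any arc of $n-1$ nodes can be viewed as the trustworthy part of the real ring. The missing agent is adjacent to both ends of the arc, and as the attacker it simulates the other $n+1$ nodes. All these scenarios share one execution.

Each arc contains $n-2$ links, so three arcs cover all $2n$ links when $n\ge6$. Hence the probability of any accusation in this execution is at most $3\delta$.

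Node $n$ lies in the arc $\{2,\dots,n\}$, where the trustworthy minimizer is $1$. It also lies in $\{n,\dots,2n-2\}$, where the minimizer is $-(n-3)/(n-1)$. These points are $2(n-2)/(n-1)$ apart. In one of the two scenarios, the output of node $n$ has expected distance at least half of this from the minimizer. ∎
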